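\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assump}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\title{Mortality and Medical Progress: an Equilibrium Analysis under Epstein-Zin Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Overlapping cohorts consume, invest, and buy healthcare under Epstein-Zin preferences, with elasticity of intertemporal substitution above one and a preference for early resolution of uncertainty. Private healthcare can slow Gompertz aging but cannot stop it. Medical research, financed from outside, lowers mortality at all ages in the same proportion. It responds to what the living would pay for it, and its cost rises exponentially as it advances. Under stated conditions on the efficacy of healthcare and on the growth of births and endowments, we prove that an equilibrium exists and that one inequality decides the long-run behavior of all equilibria. If wealth grows more slowly than the cost of keeping pace with aging, life expectancy is linear in time up to a bounded error, with an explicit slope. If wealth grows faster, a positive fraction of every cohort never dies. At the threshold, lifetimes are finite and grow exponentially with the date of birth. When research costs rise steeply enough, the mortality curves of successive cohorts converge to translates of a single curve, given by the single-agent problem with a reduced rate of aging.
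\end{abstract}

\noindent\textbf{MSC (2020):} 91G10, 93E20, 91D20, 49N80.

\section{Introduction}\label{sec:intro}

Adult mortality rises about exponentially with age, as the law of Gompertz \cite{Gompertz} describes. From one generation to the next, the mortality curve moves but keeps much of its shape. Record life expectancy grew by nearly three months per year between 1840 and 2000 \cite{OV}, and the distribution of old-age deaths has advanced like a traveling wave \cite{Zuo}. Whether this can continue is disputed. Some see signs of a slowdown (see the discussion in \cite{PB}), while others expect progress to outrun aging \cite{deGrey}.

Guasoni and Huang \cite{GH} introduced a consumption-investment problem in which healthcare spending reduces the growth rate of mortality. Aurand and Huang \cite{AH} solved it under Epstein-Zin preferences, with the aim of understanding how wealth and healthcare shift mortality down across generations. Both papers treat one agent with a fixed technology, as does the later work \cite{FZ}. All generations then face the same problem, and differences between them must be supplied from outside. The calibration in \cite{AH} denies healthcare to the cohort of 1900, grants it to the cohort of 1940, and fits initial mortality to the data. Such a model does not determine how fast the curve moves, or whether it keeps moving.

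We answer these questions by placing the agents of \cite{AH} in an economy with medical research. As in that paper, the elasticity of intertemporal substitution $\psi$ and the relative risk aversion $\gamma\ne1$ satisfy the following condition. Here $\delta>0$ is the rate of time preference, $r$ the safe rate, and $\mu/\sigma$ the Sharpe ratio.

\begin{assump}\label{A1}
$\psi>1$, $\gamma>1/\psi$, and $k:=\delta\psi-(\psi-1)\big(r+\frac{\mu^2}{2\gamma\sigma^2}\big)>0$.
\end{assump}

Natural mortality grows with age at the rate $\beta$. Medical knowledge $A_t$ multiplies everyone's mortality by $e^{-A_t}$, and multiplies the cost of further research by $e^{\phi A_t}$. At each date, research is pushed until its marginal cost equals its marginal value to the living. Births grow at a moderate rate $\nu\ge0$. Endowments grow at the rate
\begin{equation}\label{alpha}
\alpha:=r+\frac{\mu^2}{\gamma\sigma^2}-k=\psi(r-\delta)+(1+\psi)\frac{\mu^2}{2\gamma\sigma^2},
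\end{equation}
assumed positive, which is the growth rate of expected wealth for an optimizing agent with zero mortality. Assumptions~\ref{A2} and \ref{A3} below give the exact conditions.

Under these assumptions an equilibrium exists (Theorem~\ref{thm:exist}). Our main result, Theorem~\ref{thm:main}, compares $\alpha$ with $\phi\beta$, the rate at which research costs grow if progress just offsets aging. If $\alpha<\phi\beta$, period life expectancy satisfies
\[
e_t=\frac{\alpha+\nu}{\phi\beta+\nu}\,t+O(1)
\]
in every equilibrium, and the spread of lifetimes within a cohort stays bounded. If $\alpha>\phi\beta$, part of every cohort never dies. The critical case is also solved. Population growth, private healthcare, bequests, and the overall level of research costs do not affect the threshold.

Theorem~\ref{thm:wave} identifies the limiting shape of mortality when $\phi$ is large. Mortality, consumption rates, and healthcare spending converge to fixed age profiles, which move to higher ages at constant speed. The profiles come from the differential equation of \cite{GH,AH}, with $\beta$ reduced by the equilibrium rate of progress. Without private healthcare, $\phi>\max\{2,\alpha/\beta\}$ suffices. We do not prove convergence of the shape for all $\phi$, and we do not claim that the equilibrium is unique.

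The economic ingredients are known. That growth rates are fixed by the rising difficulty of research is the idea of Jones \cite{Jones95}. He applies it to life-saving technology in \cite{Jones16}, without aging, and \cite{Bloom} gives evidence from medical research. Valuing progress by willingness to pay follows Murphy and Topel \cite{MT}. The effect of an \emph{exogenous} steady decline of Gompertz mortality on life expectancy is classical \cite{Vaupel,GW}. Life-cycle models with endogenous medical progress are studied numerically in \cite{BGS,FK}. We know of no earlier theorem that derives the linear law, the threshold, or the limiting wave for all equilibria of a model with aging and optimal healthcare.

The difficulty is that demand for research depends on the entire past of $A$, which determines who is alive, and on its entire future, which determines what a life is worth. In addition, the agent's problem is not concave, and the rate of aging it faces varies with time. Three observations overcome this. Optimal mortality paths of different cohorts never meet, which gives the continuity needed for a fixed point. Aggregate demand is bounded on both sides in terms of one scalar front, with constants independent of $A$. Finally, the stationary problem has a monotonicity property that makes optimal behavior Lipschitz-stable around steady progress.

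Section~\ref{sec:EZ} solves the agent's problem for an arbitrary path of progress. Section~\ref{sec:PF} defines equilibrium and introduces the front. Section~\ref{sec:results} states the main results, and Section~\ref{sec:numbers} evaluates them at the parameters of \cite{AH}. Proofs are in Appendix~\ref{sec:proofs}.

\section{Epstein-Zin Preferences with Medical Progress}\label{sec:EZ}

A \emph{progress path} is a nondecreasing, locally Lipschitz function $A:\R_+\to\R_+$ with $A_0=0$. We write $\rho:=A'$. Fix $m,\beta>0$. An agent born at date $s\ge0$, who spends the fraction $h_t\in[0,\bar h]$ of wealth on healthcare, has mortality
\begin{equation}\label{M}
M_t=m\,e^{\beta(t-s)-A_t-\Gamma_t},\qquad \Gamma_t:=\int_s^tg(h_\ell)\,d\ell,\qquad t\ge s.
\end{equation}
For $A\equiv0$ this is the model of \cite{GH,AH}. The private gain $\Gamma$ starts from zero in each cohort, whereas $A$ is inherited. The lifetime $\tau^s$ is the age at which $\Lambda_t:=\int_s^tM_\ell\,d\ell$ reaches an independent unit exponential variable. A fraction $\zeta\in(0,1)$ of wealth is bequeathed. Set
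\[
a:=\psi-1,\qquad \theta:=\frac{(1-\gamma)\psi}{a}<1,\qquad \kappa:=a\,\frac{1-\zeta^{1-\gamma}}{1-\gamma}>0 .
\]

\begin{assump}\label{A2}
The efficacy $g:\R_+\to\R_+$ is continuous with $g(0)=0$. On $(0,\infty)$ its derivative is continuous and strictly decreasing from $\infty$ to $0$, with inverse $I$. The bound $\bar h\ge0$ satisfies $\bar g:=g(\bar h)<\beta$. With $\eta(p):=\min\{I(a/p),\bar h\}$ and $\eta(0):=0$, the function $G:=g\circ\eta$ is Lipschitz on $\R_+$.
\end{assump}

Then $\eta=g^{-1}\circ G$ is Lipschitz as well.

\begin{remark}
In \cite{AH} it is assumed that $g(I(a))<\beta$, and optimal spending never exceeds $I(a)$. The choice $\bar h=I(a)$ therefore leaves that solution unchanged. The Lipschitz condition holds when $g$ is a multiple of $h^q$ with $q\in[1/2,1)$. This covers both calibrations in \cite{AH}, which have $q=0.61$ and $q=0.60$.
\end{remark}

Let $B$ be the agent's Brownian motion, started at date $s$. A strategy $(c,\pi,h)$ is \emph{admissible} if it is progressively measurable for the augmented filtration of $B$, $c\ge0$, $0\le h\le\bar h$, and
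\[
dX_t=X_t(r+\mu\pi_t-h_t)\,dt-c_t\,dt+\sigma\pi_tX_t\,dB_t,\qquad X_s=x_0>0,
\]
has a nonnegative solution. In \cite[Proposition 2.1]{AH}, Epstein-Zin utility on the random lifetime is reduced to the equation $dV_t=-F(c_t,M_t,V_t)\,dt+d\mathscr M_t$, where $\mathscr M$ is a martingale and
\[
F(c,M,v):=(1-\gamma)v\Big[\frac{\psi\delta}{a}\Big(c^{a/\psi}\big((1-\gamma)v\big)^{-1/\theta}-1\Big)-\frac{\kappa M}{a}\Big].
\]
We start from this equation. To evaluate every admissible strategy, we replace the transversality conditions of \cite{AH} by minimality, in the spirit of \cite{DHK,HHJ}.

\begin{definition}
A \emph{supersolution} is a continuous semimartingale $V$ such that $(1-\gamma)V>0$, the process $V+\int_s^\cdot F(c,M,V)\,dt$ is a local supermartingale, and $\E[\sup_{[s,T]}V^-]<\infty$ for all $T$. The \emph{utility} of a strategy is the infimum of $V_s$ over its supersolutions.
\end{definition}

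A \emph{plan} is a deterministic measurable $h:[s,\infty)\to[0,\bar h]$. For a plan, let $H_t:=\int_s^th_\ell\,d\ell$ and
\begin{equation}\label{wRup}
\begin{gathered}
w_t:=e^{-k(t-s)-aH_t-\kappa\Lambda_t},\qquad R_t:=\int_t^\infty w_\ell\,d\ell,\qquad u_t:=\frac{w_t}{R_t},\\
p_t:=\frac{\kappa}{R_t}\int_t^\infty(\Lambda_\ell-\Lambda_t)w_\ell\,d\ell=\frac{\kappa}{R_t}\int_t^\infty M_\ell R_\ell\,d\ell .
\end{gathered}
\end{equation}
A plan is \emph{optimal} if it maximizes $R_s$. Let $U(t,M)$ be the supremum of $R_t/w_t$ over plans on $[t,\infty)$ when mortality at date $t$ equals $M$. A superscript $s$ marks the cohort when needed.

\begin{lemma}\label{lem:plans}
Let Assumptions~\ref{A1} and \ref{A2} hold, and fix a progress path.
\begin{itemize}
\item[(i)] Every cohort has an optimal plan.
\item[(ii)] Along an optimal plan, $h=\eta(p)$ a.e., $u_t=1/U(t,M_t)$, and
\begin{gather}
k\le u\le k+\beta+\kappa M,\qquad 0<p\le u/k,\label{bounds}\\
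M'=(\beta-\rho-G(p))M,\qquad u'=u\,(u-k-a\eta(p)-\kappa M),\qquad p'=pu-\kappa M.\label{ODE}
\end{gather}
\item[(iii)] If $s<s'$, any optimal plans of these cohorts satisfy $M^s_t>M^{s'}_t$ for all $t\ge s'$. The optimal plan is unique for all but countably many $s$.
\end{itemize}
\end{lemma}

The proof is in Section~\ref{pf:plans}. We always take the continuous version $h=\eta(p)$.

\begin{proposition}\label{prop:agent}
Let Assumptions~\ref{A1} and \ref{A2} hold, and fix a progress path. The maximal utility over all admissible strategies is
\[
\delta^\theta\,\frac{x_0^{1-\gamma}}{1-\gamma}\,U(s,M_s)^{\theta/\psi}.
\]
It is attained by any optimal plan $h$, together with $c_t=u_tX_t$ and $\pi_t=\mu/(\gamma\sigma^2)$.
\end{proposition}

The proof is in Section~\ref{pf:agent}.

\section{Problem Formulation}\label{sec:PF}

\subsection{Demand for Research and Equilibrium}

At each date $s\ge0$, agents are born at rate $e^{\nu s}$, each with wealth $e^{\alpha s}$, where $\alpha$ is given by \eqref{alpha}.

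\begin{assump}\label{A3}
$\alpha>0$ and $0\le\nu<\min\{k,\beta\}$.
\end{assump}

Under the strategy of Proposition~\ref{prop:agent}, the survivors of cohort $s$ hold at date $t$ the expected wealth $e^{\alpha t+\nu s}W^s_t$, where
\begin{equation}\label{W}
W^s_t:=\exp\Big(-\int_s^t\big(u^s_\ell-k+h^s_\ell+M^s_\ell\big)\,d\ell\Big).
\end{equation}
A survivor's utility is an increasing function of $X_t(R_t/w_t)^{1/a}$. If mortality from date $t$ on is multiplied by $e^{-\eps}$ and the plan is kept, then $R_t/w_t$ is multiplied by $1+\eps p_t+o(\eps)$. The marginal willingness to pay for progress is thus $X_tp_t/a$, and its total over the living is
\begin{equation}\label{P}
P_t:=\frac{e^{\alpha t}}{a}\int_0^te^{\nu s}\,W^s_t\,p^s_t\,ds .
\end{equation}
The use of expected wealth is appropriate if investment risks are independent across agents, or if research is planned on the basis of expectations.

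Advancing knowledge at speed $\rho$ costs $e^{\phi A_t}\mathcal C(\rho)$ per unit of time. Here $\phi>0$, and $\mathcal C'$ is an increasing homeomorphism of $\R_+$, with inverse $\Phi$. At each date a research agency maximizes $\rho P_t-e^{\phi A_t}\mathcal C(\rho)$. Since $\Phi$ is arbitrary, the agency may equally count any fixed share of the benefits. The analysis is one of partial equilibrium: asset returns are given, and the cost of research is not charged to the agents' wealth.

\begin{definition}
An \emph{equilibrium} is a progress path $A$, together with an optimal plan for each cohort, such that
\begin{equation}\label{eq}
A'_t=\Phi(Q_t),\qquad Q_t:=e^{-\phi A_t}P_t,\qquad t\ge0.
\end{equation}
\end{definition}

By Lemma~\ref{lem:plans}(iii), $P$ does not depend on which optimal plans are selected. \emph{Period life expectancy} is computed from the mortality rates of the cohorts present at date $t$:
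\[
e_t:=\int_0^t\exp\Big(-\int_0^xM^{t-\xi}_t\,d\xi\Big)dx .
\]

\subsection{Reduction to a Scalar Front}

Given a progress path, define $S$, $f$, and $D$ by
\begin{equation}\label{S}
e^{\beta S_t}:=1+\beta\int_0^te^{\beta\ell-A_\ell}\,d\ell,\qquad f_t:=S'_t=e^{\beta(t-S_t)-A_t},\qquad D_t:=e^{\nu S_t}f_t .
\end{equation}
Then $f_0=1$ and
\begin{equation}\label{f}
f'=f\,\big(\beta(1-f)-\rho\big),
\end{equation}
so that $0<f\le1$ and $0\le S_t\le t$. The next result shows that $S_t$ locates the birth date of the cohorts dying at date $t$. Accordingly, $D_t$ measures the flow of deaths.

\begin{proposition}\label{prop:front}
Let Assumptions~\ref{A1}--\ref{A3} hold. There is a constant $C$, independent of the progress path, such that along optimal plans
\begin{gather}
\Gamma^s_t+H^s_t\le C(1+\Lambda^s_t),\qquad \frac{S_t-s}{C}-1\le\Lambda^s_t\le\frac m\beta\,e^{\beta(S_t-s)},\label{front}\\
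\frac{\mathbf 1_{\{t\ge1\}}}{C}\int_t^{t+1}D_\ell\,d\ell\ \le\ e^{-\alpha t}P_t\ \le\ C\int_t^\infty e^{-k(\ell-t)}D_\ell\,d\ell .\label{demand}
\end{gather}
\end{proposition}

The proof is in Section~\ref{pf:front}. Demand for research is therefore governed by wealth per person and by the number of impending deaths, however private healthcare responds.

\section{The Main Results}\label{sec:results}

\subsection{Existence}

\begin{theorem}\label{thm:exist}
Under Assumptions~\ref{A1}--\ref{A3}, an equilibrium exists for every $\phi>0$.
\end{theorem}

The proof is in Section~\ref{pf:exist}.

\subsection{Linear Growth or Escape from Aging}

Define
\begin{equation}\label{rho*}
\rho^*:=\beta\,\frac{\alpha+\nu}{\phi\beta+\nu},\qquad z:=\beta-\rho^*=\beta\,\frac{\phi\beta-\alpha}{\phi\beta+\nu}.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{A1}--\ref{A3}, the following holds in every equilibrium, with constants that do not depend on the equilibrium.
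\begin{itemize}
\item[(i)] If $\alpha<\phi\beta$, then
\[
A_t=\rho^*t+O(1),\qquad e_t=\frac{\alpha+\nu}{\phi\beta+\nu}\,t+O(1),
\]
and there is a constant $C$ such that
\begin{equation}\label{tails}
\P\Big(\Big|\tau^s-\frac{\alpha+\nu}{\phi\beta-\alpha}\,s\Big|>x\Big)\le Ce^{-x/C}\qquad\text{for all }s,x\ge0 .
\end{equation}
\item[(ii)] If $\alpha=\phi\beta$, then $A_t=\beta t-\frac{\beta-\nu}{\alpha+\nu}\log(1+t)+O(1)$. Each $\tau^s$ is finite a.s., and $s^{-1}\log\tau^s\to\frac{\alpha+\nu}{1+\phi}$ in probability as $s\to\infty$.
\item[(iii)] If $\alpha>\phi\beta$, then $A_t=\frac{\alpha+\beta}{1+\phi}\,t+O(1)$, and there is a constant $C$ such that
\[
\P(\tau^s=\infty)\ge\exp(-Ce^{-\beta s})\qquad\text{for all }s\ge0 .
\]
\end{itemize}
\end{theorem}

The proof is in Section~\ref{pf:main}. By \eqref{tails}, cohort life expectancy in case (i) is also linear up to a bounded error, and the variance of lifetimes is bounded.

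Wealth and population play different roles. Faster population growth raises the slope of $e_t$, but cannot bring it to one. Demand for research comes from people who are approaching death, and as progress nears the rate of aging, the large young cohorts take ever longer to join them. The wealth of those already near the front, on the other hand, keeps compounding. If it grows faster than $\phi\beta$, their demand sustains progress even as their mortality tends to zero.

\begin{remark}
A permanent proportional subsidy to research only changes $\Phi$. In case (i) it therefore changes life expectancy by a bounded amount and leaves the trend intact. The same is true of a change in $g$, $\bar h$, or $\zeta$ within our assumptions.
\end{remark}

\subsection{Convergence to a Traveling Wave}

We first describe the agent's behavior under steady progress.

\begin{lemma}\label{lem:profile}
Let Assumptions~\ref{A1} and \ref{A2} hold, and let $A'\equiv\beta-z$ for some $z\in(\bar g,\beta]$. Then $\hat u(y):=1/U(t,e^y)$ does not depend on $t$. The functions $\hat u$ and $\hat p:=\hat u'/\hat u$ are $C^1$ on $\R$, $\hat p$ is nondecreasing with limits $0$ and $1$, and
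\begin{equation}\label{HJB}
\hat u(y)=k+\kappa e^y+\min_{0\le h\le\bar h}\big\{\hat p(y)\,(z-g(h))+ah\big\}.
\end{equation}
There is a unique $y^*:\R\to\R$ with $(y^*)'=z-G(\hat p(y^*))$ and $y^*(x)-zx\to0$ as $x\to-\infty$.
\end{lemma}

The proof is in Section~\ref{pf:profile}. If $\bar h\ge I(a)$, the upper constraint in \eqref{HJB} can be dropped. In the variable $e^y$, \eqref{HJB} is then the differential equation of \cite[Section 3.2]{AH} with $z$ in place of $\beta$. The log-mortality curve $y^*$ is concave, with limiting Gompertz slopes $z$ in youth and $z-G(1)$ in old age.

\begin{theorem}\label{thm:wave}
Let Assumptions~\ref{A1}--\ref{A3} hold. There is $\phi_0$, depending on $\Phi$ and the other parameters, with the following property. For each $\phi>\phi_0$, the number $z$ in \eqref{rho*} exceeds $\bar g$, and there is $A^*\in\R$ such that in every equilibrium
\[
A_t-\rho^*t\to A^*\quad\text{and}\quad A'_t\to\rho^*\qquad\text{as }t\to\infty.
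\]
Moreover, with $T_s:=(\beta s+A^*-\log m)/z$,
\[
\big(\log M^s,\ u^s,\ h^s\big)_{T_s+x}\ \longrightarrow\ \big(y^*(x),\ \hat u(y^*(x)),\ \eta(\hat p(y^*(x)))\big)\qquad\text{as }s\to\infty,
\]
locally uniformly in $x\in\R$. If $\bar h=0$, one may take $\phi_0=\max\{2,\alpha/\beta\}$.
\end{theorem}

The proof is in Section~\ref{pf:wave}. Cohort $s$ reaches the date $T_s$ at an age equal to $(\rho^*/z)s$ plus a constant. Late cohorts thus follow the same mortality curve, each at a later age than its predecessors. This is the shift across generations that motivates \cite{GH,AH}, with both its speed and its shape determined by the model.

\section{A Numerical Illustration}\label{sec:numbers}

The US calibration in \cite[Section 5]{AH} uses $r=1\%$, $\delta=3\%$, $\psi=1.5$, $\gamma=2$, $\mu=5.2\%$, $\sigma=15.4\%$, $\beta\approx7.24\%$, and $g(h)=0.19\,h^{0.61}/0.61$. These values give $k\approx2.57\%$, $\alpha\approx4.13\%$, and $g(I(a))\approx6.86\%$. Our assumptions hold with $\bar h=I(a)$ and, for instance, $\nu=1\%$.

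The threshold is then $\phi=\alpha/\beta\approx0.57$. Escape from aging requires each halving of mortality to raise research costs by less than about $48\%$. The historical gain of three months per year corresponds to $\phi\approx2.7$, for which each halving multiplies costs by about $6.5$. This value is inferred from the slope and is not an independent estimate. We have not computed $\phi_0$ for this efficacy function.

\appendix
\section{Proofs}\label{sec:proofs}

The letter $C$ denotes positive constants that may change from line to line. We write $\asymp$ when the ratio of two quantities lies between $1/C$ and $C$.

\subsection{Proof of Lemma~\ref{lem:plans}}\label{pf:plans}

(i) Consider measurable pairs $(h,v)$ with $0\le h\le\bar h$ and $0\le v\le g(h)$, and use $v$ in place of $g(h)$ in \eqref{M}. Since $g$ is concave, these \emph{relaxed plans} form a convex, weak$^*$ compact, metrizable subset of $L^\infty\times L^\infty$. The quantities $H_t$, $\Gamma_t$, $\Lambda_t$ are continuous on this set. So is $R_s$, because $w_t\le e^{-k(t-s)}$. A maximizer has $v=g(h)$ a.e., since otherwise lowering $h$ would increase $R_s$.

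(ii) Every tail of an optimal plan is optimal, so $u_t=1/U(t,M_t)$. Clearly $U\le1/k$. Taking $h=0$ and using $\rho\ge0$, we get $U(t,M)\ge\int_0^\infty j(\xi)\,d\xi$, where $j(\xi):=\exp(-k\xi-\kappa M(e^{\beta\xi}-1)/\beta)$. Integrating $-(e^{-\beta\xi}j)'\le(k+\beta+\kappa M)j$ gives
\begin{equation}\label{Ubounds}
(k+\beta+\kappa M)^{-1}\le U(t,M)\le k^{-1}.
\end{equation}
The bound $p\le u/k$ follows from $\kappa(\Lambda_\ell-\Lambda_t)w_\ell\le w_te^{-k(\ell-t)}$.

For the first-order condition we may assume $\bar h>0$. Let $v:=g(h)$ and $L:=g^{-1}$, which is convex and $C^1$ on $[0,\bar g]$. Take $\chi$ of bounded support with $0\le v+\chi\le\bar g$, and let $w^\eps$ correspond to the plan $L(v+\eps\chi)$, $0<\eps\le1$. Then $|\log(w^\eps/w)|\le C\eps(1+\Lambda)$, and $(1+\Lambda)w$ is integrable. Since $w^\eps-w\ge w\log(w^\eps/w)$, optimality, dominated convergence, and Fubini's theorem give
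\[
0\ge\lim_{\eps\downarrow0}\frac1\eps\int_s^\infty w_t\log\frac{w^\eps_t}{w_t}\,dt=\int_s^\infty\chi_tR_t\big(p_t-aL'(v_t)\big)\,dt .
\]
Hence, for a.e.\ $t$, $v_t$ maximizes $v\mapsto p_tv-aL(v)$ on $[0,\bar g]$. This means $h_t=\eta(p_t)$. Differentiating \eqref{M} and \eqref{wRup} now gives \eqref{ODE}.

(iii) Since $\bar g<\beta$, we have $M^s_{s'}>M^{s'}_{s'}$. Suppose that the two paths meet at a date $t>s'$. Let cohort $s'$ switch at $t$ to the plan of cohort $s$. The resulting plan is still optimal. The two triples $(M,u,p)$ now agree at $t$, and both solve the locally Lipschitz system \eqref{ODE} on $[s',t]$. They therefore agree at $s'$, a contradiction.

If a cohort has two optimal plans, their mortality paths differ at some rational date $t$, and so enclose an open interval at that date. For fixed $t$, the intervals of different cohorts are disjoint by the ordering just proved. Only countably many cohorts can have such an interval. \qed

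\subsection{Proof of Proposition~\ref{prop:agent}}\label{pf:agent}

Let $X>0$ be a wealth process with controls $(c,\pi,h)$. Let $\Theta>0$ be continuous, adapted, and of finite variation, and put $V:=\delta^\theta X^{1-\gamma}\Theta^{\theta/\psi}/(1-\gamma)$. By It\^o's formula, the finite variation part of $dV+F(c,M,V)\,dt$ is $(1-\gamma)V$ times
\begin{equation}\label{drift}
\Big[r+\mu\pi-\frac{\gamma\sigma^2\pi^2}{2}-h-\frac cX+\frac\psi a\Big(\Big(\frac cX\Big)^{a/\psi}\Theta^{-1/\psi}-\delta\Big)-\frac{\kappa M}{a}\Big]dt+\frac{d\Theta}{a\Theta}.
\end{equation}
This is largest at $\pi=\mu/(\gamma\sigma^2)$ and $c/X=1/\Theta$, where it equals
\begin{equation}\label{driftmax}
\frac1{a\Theta}\Big[d\Theta+\big(1-(k+ah+\kappa M)\Theta\big)\,dt\Big].
\end{equation}

\emph{Upper bound.} Fix an admissible strategy and take $\Theta_t:=U(t,M_t)$. The function $U$ is continuous, being the supremum of a locally equicontinuous family. By concatenation of plans, $\int_s^tw_\ell\,d\ell+w_t\Theta_t$ is nonincreasing along every path of $h$. Thus $\Theta$ has finite variation and \eqref{driftmax} is nonpositive.

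We perturb wealth as in \cite{HHJ}. The process $X^\eps_t:=X_t+\eps\exp\int_s^t(r-h_\ell)\,d\ell$ is a positive wealth process with the same $c$ and $h$. If $\gamma<1$, the corresponding $V$ is positive. If $\gamma>1$, it is bounded on bounded time intervals, by \eqref{Ubounds} and $M_t\le me^{\beta(t-s)}$. In both cases it is a supersolution, and $\eps\downarrow0$ gives the upper bound.

\emph{Attainment.} Take the strategy in the statement and fix $T>s$. For $t<T$ let $\chi_t:=1-R_T/R_t$, so that $\chi'=u(\chi-1)$. Let $V^T$ be the process above with $\Theta=\chi^\psi/u$. Substitution shows that \eqref{drift} vanishes, so $V^T+\int F(c,M,V^T)\,dt$ is a local martingale. Also,
\[
F_v(c,M,V^T)=(\theta-1)\frac u\chi-\theta\delta-(1-\gamma)\frac{\kappa M}{a},\qquad \frac{u_t}{\chi_t}=-\frac{d}{dt}\log(R_t-R_T).
\]
The factor $\Psi_t:=\exp\int_s^tF_v(c,M,V^T)\,d\ell$ is therefore deterministic. On $[s,T)$,
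\[
\Psi_t\le C(R_t-R_T)^{1-\theta},\qquad \E|V^T_t|\le C(R_t-R_T)^{\theta}.
\]

Let $V$ be any supersolution. Since $\theta<1$, $F$ is convex in $v$, so $\Psi(V-V^T)$ is a local supermartingale. On each $[s,t]$ with $t<T$ it has an integrable lower bound, and is thus a supermartingale. Hence
\[
V_s-V^T_s\ge-\Psi_t\Big(\E\Big[\sup_{[s,T]}V^-\Big]+\E|V^T_t|\Big)\longrightarrow0\qquad\text{as }t\uparrow T.
\]
As $T\to\infty$, $\chi_s\to1$ and $V^T_s$ tends to the stated value. \qed

\subsection{Proof of Proposition~\ref{prop:front}}\label{pf:front}

By \eqref{M} and \eqref{S},
\begin{equation}\label{Mf}
M_t=m\,f_t\,e^{\beta(S_t-s)-\Gamma_t}.
\end{equation}
Integrate, using that $\Gamma$ is nonnegative and nondecreasing and that $S_s\le s$. This gives the upper bound on $\Lambda_t$ in \eqref{front}, and also
\begin{equation}\label{ML}
m\,e^{\beta(S_t-s)-\Gamma_t}\le m+\beta\Lambda_t,\qquad\text{hence}\qquad M_t\le f_t\,(m+\beta\Lambda_t).
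\end{equation}
By \eqref{bounds} and \eqref{ODE}, $p'\ge kp-\kappa M$. Together with \eqref{bounds} and \eqref{ML}, this yields
\[
k\int_s^tp_\ell\,d\ell\le p_t+\kappa\Lambda_t\le C(1+\Lambda_t).
\]
Since $G(p)+\eta(p)\le Cp$, the bound on $\Gamma+H$ follows. Taking logarithms in \eqref{ML} then gives $S_t-s\le C(1+\Lambda_t)$, which completes \eqref{front}.

Next, $\exp(-\int_s^tu)=R_t/R_s$, $R_s=1/u_s$, and $R_\ell=w_\ell/u_\ell$. So \eqref{wRup} and \eqref{W} give
\begin{equation}\label{Wp}
W_tp_t=\kappa\,e^{-H_t-\Lambda_t}\int_t^\infty e^{-k(\ell-t)}\,\frac{u_s}{u_\ell}\,M_\ell\,e^{-aH_\ell-\kappa\Lambda_\ell}\,d\ell .
\end{equation}
Here $u_s/u_\ell\le(k+\beta+\kappa m)/k$. In particular,
\begin{equation}\label{Wpbound}
W_tp_t\le Ce^{-\Lambda_t}.
\end{equation}

For the upper bound in \eqref{demand}, it suffices by \eqref{Wp} to show that
\[
\int_0^\ell e^{\nu s}M^s_\ell\,e^{-\kappa\Lambda^s_\ell}\,ds\le CD_\ell .
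\]
For $s\ge S_\ell$, the integrand is at most $mD_\ell\,e^{-(\beta-\nu)(s-S_\ell)}$ by \eqref{Mf}. For $s<S_\ell$, it is at most
\[
D_\ell\,(m+\beta\Lambda^s_\ell)\,e^{-\kappa\Lambda^s_\ell}\le CD_\ell\,e^{-(S_\ell-s)/C}
\]
by \eqref{ML} and \eqref{front}. Both bounds integrate to at most $CD_\ell$.

For the lower bound, let $t\ge1$ and choose an interval $J\subset[0,t]$ of length one that contains $S_t$. For $s\in J$ and $\ell\in[t,t+1]$ we have $|S_\ell-s|\le2$. By \eqref{front}, \eqref{Mf}, and \eqref{bounds}, the quantities $\Lambda^s_\ell$, $\Gamma^s_\ell$, $H^s_\ell$, $u^s_\ell$ are then bounded, and $e^{\nu s}M^s_\ell\ge D_\ell/C$. Restricting \eqref{P} and \eqref{Wp} to these $s$ and $\ell$ proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:exist}}\label{pf:exist}

Give progress paths the topology of locally uniform convergence, and regard relaxed plans as functions of age. By dominated convergence, $R_s$ and
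\[
W_tp_t=\frac{\kappa}{R_s}\,e^{k(t-s)-H_t-\Lambda_t}\int_t^\infty(\Lambda_\ell-\Lambda_t)w_\ell\,d\ell
\]
are jointly continuous in $A$, $s$, $t$, and the relaxed plan. Suppose that $(A^n,s_n)\to(A,s)$ and that cohort $s$ has a unique optimal plan under $A$. By compactness, any optimal plans for $(A^n,s_n)$ converge to that plan.

By Lemma~\ref{lem:plans}(iii), the integrand in \eqref{P} is therefore continuous in $s$ off a countable set, and so measurable. By \eqref{Wpbound} and dominated convergence, $P_t$ is continuous in $t$ and in $A$, and $P_t\le Cte^{(\alpha+\nu)t}$ for every $A$.

The progress paths with $A'_t\le\Phi(Cte^{(\alpha+\nu)t})$ a.e.\ form a compact convex set. The map $A\mapsto\int_0^\cdot\Phi(e^{-\phi A_t}P_t)\,dt$ sends this set continuously into itself. The Schauder-Tychonoff theorem gives a fixed point, which is an equilibrium. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

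Put
\[
\lambda:=\frac{\phi\beta+\nu}{1+\phi}\in(\nu,\beta),\qquad b:=\frac{\phi\beta-\alpha}{1+\phi},\qquad \rho^\circ:=\beta-b=\frac{\alpha+\beta}{1+\phi},\qquad Z_t:=f_t\,e^{\lambda S_t-bt}.
\]
By \eqref{S} and \eqref{f}, we have $Z_0=1$ and
\begin{equation}\label{Z}
Z_t^{1+\phi}=e^{\alpha t-\phi A_t}D_t,\qquad (\log Z)'=\rho^\circ-(\beta-\lambda)f-\rho\in\Big[\frac{\alpha+\nu}{1+\phi}-\rho,\ \rho^\circ-\rho\Big].
\end{equation}
We show that $Z\asymp1$ in all three regimes.

\medskip\noindent\textbf{Step 1: $Z\le C$, with $C$ independent of $\phi$.}
Let $t\ge1$. If $A_{t+2}-A_t\ge2\rho^\circ$, then $Z_{t+2}\le Z_t$ by \eqref{Z}. Suppose instead that $A_{t+2}-A_t<2\rho^\circ$. Since $(\log D)'\ge-\rho$, for all $t',\ell\in[t,t+2]$ we have
\[
e^{\alpha t'-\phi A_{t'}}D_\ell\ge e^{-2(\alpha+\beta)}Z_t^{1+\phi}.
\]
By \eqref{demand}, $Q\ge Z_t^{1+\phi}/C$ on $[t,t+1]$. Hence
\[
\Phi(Z_t^{1+\phi}/C)\le A_{t+1}-A_t\le2(\alpha+\beta),
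\]
and so $Z_t\le C$. Since $(\log Z)'\le\alpha+\beta$, in both cases $Z_{t+2}\le\max\{Z_t,C\}$. The same derivative bound controls $Z$ on $[0,3]$, and the claim follows by induction.

\medskip\noindent\textbf{Step 2: $Z\ge1/C$ when $b\le0$.}
We have $D_t=Z_te^{bt-(\lambda-\nu)S_t}$, and the exponential factor is nonincreasing. By Step 1, $D_\ell\le CD_t/Z_t$ for $\ell\ge t$. So \eqref{demand} and \eqref{Z} give $Q_t\le CZ_t^\phi$, and
\[
(\log Z)'\ge\frac{\alpha+\nu}{1+\phi}-\Phi(CZ^\phi).
\]
The right side is positive when $Z$ is small, which proves the claim.

\medskip\noindent\textbf{Step 3: $Z\ge1/C$ when $b>0$.}
Let $Y_t:=e^{\alpha t-\phi A_t+\nu S_t}=Z_t^{1+\phi}/f_t$. Since $f\le1$, we have $D_\ell\le e^{\nu S_t+\nu(\ell-t)}$ for $\ell\ge t$. As $\nu<k$, \eqref{demand} gives $Q\le CY$. Thus $(\log Y)'\ge\alpha-\phi\,\Phi(CY)$, and so $Y\ge1/C$.

On the other hand, $(e^{\lambda S_t})'=\lambda Z_te^{bt}$. By Step 1, $e^{\lambda S_t}\le C_1e^{bt}$ with $C_1:=1+C\lambda/b$. Therefore
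\begin{equation}\label{Qf}
Q_t\le CY_t,\qquad Y_t=\big(e^{\lambda S_t-bt}\big)^{1+\phi}f_t^\phi\le C_1^{1+\phi}f_t^\phi .
\end{equation}
It follows that $f\ge1/C$ and $Z^{1+\phi}=Yf\ge1/C$. For later use, note that $C$ and $C_1$ in \eqref{Qf} stay bounded as $\phi\to\infty$.

\medskip\noindent\textbf{Step 4: the three regimes.}
From $Z\asymp1$ and \eqref{S},
\[
e^{\lambda S_t}\asymp1+\int_0^te^{b\ell}\,d\ell,\qquad A_t=\rho^\circ t-(\beta-\lambda)S_t-\log Z_t .
\]
Up to a bounded error, $S_t$ therefore equals $(b/\lambda)t=(z/\beta)t$ if $b>0$, equals $\lambda^{-1}\log(1+t)$ if $b=0$, and equals $0$ if $b<0$. This gives the three formulas for $A_t$. By \eqref{front}, for $t\ge s$,
\begin{equation}\label{survival}
\exp\Big(-\frac m\beta\,e^{\beta(S_t-s)}\Big)\le\P(s+\tau^s>t)\le e^{1-(S_t-s)/C}.
\end{equation}
If $b<0$, the left inequality gives (iii). If $b=0$, \eqref{survival} shows that $\tau^s<\infty$ a.s.\ and that the laws of $\log(1+s+\tau^s)-\lambda s$ are tight, which gives (ii). If $b>0$, it gives \eqref{tails}, because $\beta/z-1=(\alpha+\nu)/(\phi\beta-\alpha)$.

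It remains to estimate $e_t$ when $b>0$. For ages $x\le t-S_t$, \eqref{Mf} gives
\[
\int_0^xM_t^{t-\xi}\,d\xi\le\frac m\beta\,e^{-\beta(t-S_t-x)} .
\]
These ages contribute $t-S_t+O(1)$ to $e_t$. For the cohort $s=S_t$, \eqref{front} bounds $\Gamma^s_t$, so $M^s_t\ge f_t/C\ge1/C$. By Lemma~\ref{lem:plans}(iii), all older cohorts have mortality at least as high. The remaining ages thus contribute $O(1)$, and $e_t=t-S_t+O(1)=(\rho^*/\beta)t+O(1)$. \qed

\subsection{Proof of Lemma~\ref{lem:profile}}\label{pf:profile}

We first record a bound that holds for any progress path. Let $0<\vartheta<\min\{1,k/\beta\}$. Since $\Lambda_{t+\xi}-\Lambda_t\le M_te^{\beta\xi}/\beta$, and $xe^{-x}\le x^\vartheta$ for $x\ge0$, \eqref{wRup} gives
\begin{equation}\label{psmall}
p_t\le u_t\int_0^\infty e^{-k\xi}\big(\kappa M_te^{\beta\xi}/\beta\big)^\vartheta d\xi\le Cu_tM_t^\vartheta .
\end{equation}

Now let $A'\equiv\beta-z$. The problem is time-homogeneous, and $y:=\log M$ rises at a speed in $[z-\bar g,z]$. Parts (i) and (ii) of Lemma~\ref{lem:plans} apply to any initial mortality. Fix an optimal plan starting from $y=0$. An optimal plan starting from any lower level reaches $y=0$, and remains optimal if it is continued by the fixed plan. By uniqueness for \eqref{ODE}, these paths fit into one solution $(y,u,p)$ defined for all real times, all of whose tails are optimal. Along it $u=\hat u(y)$, and $u$ and $p$ are $C^1$ functions of $y$. Since $M$ increases, $\kappa MR\le w$. Hence $u\ge\kappa M$ and, by \eqref{wRup}, $p\le1$.

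Let $\mathcal H(p)$ be the minimum in \eqref{HJB}, so that $\mathcal H'(p)=z-G(p)=y'$. By \eqref{ODE}, the quantity $\mathcal E:=u-k-\kappa M-\mathcal H(p)$ satisfies $\mathcal E'=u\mathcal E$. Thus $\mathcal ER$ is constant. Since $|\mathcal E|R\le C(1+M)R\le Cw\to0$, we get $\mathcal E=0$. Then \eqref{ODE} gives $u'=upy'$. So $p=\hat p(y)$, and \eqref{HJB} holds.

Differentiating $p'=pu-\kappa M$ yields
\[
p''=(u+py')\,p'-(1-p)\,\kappa My' .
\]
If $p'$ were negative at some time, it would decrease from then on and $p$ would become negative. Hence $p'\ge0$. We obtain
\begin{equation}\label{phat}
\frac{\kappa e^y}{\hat u(y)}\le\hat p(y)\le1,\qquad 0\le\hat p'(y)\le\frac{\hat p(y)\,\hat u(y)}{z-\bar g}.
\end{equation}
By \eqref{bounds} and \eqref{phat}, $\hat p\to1$ at $+\infty$. By \eqref{psmall} and $\hat p\le1$, we have $\hat p(y)\le Ce^{\vartheta y}$. So $G(p)$ is integrable near $-\infty$, and exactly one time translate of $y$ has the stated behavior there. Every solution of $y'=z-G(\hat p(y))$ is such a translate. \qed

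\subsection{Proof of Theorem~\ref{thm:wave}}\label{pf:wave}

In Steps 1--4, $\phi$ is so large that $z\ge(\beta+\bar g)/2$, and constants depend neither on $\phi$ nor on the equilibrium. Fix $\vartheta$ with $\nu/\beta<\vartheta<\min\{1,k/\beta\}$. We write $\omega(x)$ for any function equal to $Ce^{\vartheta zx}$ for $x\le0$ and to $Ce^{Cx}$ for $x>0$. Like $C$, it may change from line to line. In particular, $\omega(1+\omega)$ and $\int_{-\infty}^x\omega$ are bounded by functions of the same form.

\medskip\noindent\textbf{Step 1: the candidate wave.}
By \eqref{HJB}, $\hat u-k\le\kappa e^y+z\hat p$. Together with $\hat u'=\hat p\hat u$, $\hat p\le Ce^{\vartheta y}$, and \eqref{phat}, this gives
\begin{equation}\label{envelope}
e^y+\hat p(y)+(\hat u(y)-k)+\hat u'(y)+\hat p'(y)\le\omega(x)\qquad\text{whenever }y\le zx+1 .
\end{equation}
Let $u^*:=\hat u(y^*)$, $p^*:=\hat p(y^*)$, and
\[
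W^*(x):=\exp\Big(-\int_{-\infty}^x\big(u^*-k+\eta(p^*)+e^{y^*}\big)\Big),\qquad K^*:=\int_\R e^{-\nu zx/\beta}\,W^*(x)\,p^*(x)\,dx .
\]
We have $0\le zx-y^*(x)=\int_{-\infty}^xG(p^*)\le\omega(x)$. Hence $y^*(x)\ge(z-\bar g)x-C$ for $x\ge0$, and $W^*$ decays doubly exponentially. Since $\vartheta>\nu/\beta$, it follows that $K^*\le C$. Integrating over $[0,1]$ and using \eqref{phat} gives $K^*\ge1/C$.

Let $Q^*:=\Phi^{-1}(\rho^*)$, and define $A^*$ by
\[
Q^*=\frac{z\,m^{\nu/\beta}}{a\beta}\,K^*\,e^{-(\phi+\nu/\beta)A^*}.
\]
In a given equilibrium put $E_t:=A_t-\rho^*t-A^*$, which is bounded by Theorem~\ref{thm:main}. Change variables in \eqref{P} from $s$ to $x:=t-T_s$. Since $\alpha-\phi\rho^*+\nu z/\beta=0$, we obtain
\begin{equation}\label{QK}
Q_t=Q^*e^{-\phi E_t}\,\frac{K_t}{K^*},\qquad K_t:=\int_{t-T_t}^{t-T_0}e^{-\nu zx/\beta}\,W^s_t\,p^s_t\,dx .
\end{equation}
Now $E'=\Phi(Q)-\Phi(Q^*)$, and $\Phi$ is strictly increasing. Whenever $\phi E_t$ exceeds $\log(K_t/K^*)$ by a fixed amount, $E'_t$ is below a negative constant. The symmetric statement also holds. Therefore, as $t\to\infty$,
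\begin{equation}\label{trap}
\liminf\log\frac{K_t}{K^*}\le\phi\liminf E_t\le\phi\limsup E_t\le\limsup\log\frac{K_t}{K^*}.
\end{equation}

\medskip\noindent\textbf{Step 2: a rough bound.}
If $f_t\le\min\{1/4,1/(2C_1)\}$, then \eqref{Qf} gives $Q_t\le CC_12^{-\phi}$. For large $\phi$ this implies $\rho_t<\beta/2$, and so $f'_t>0$ by \eqref{f}. Thus $f\ge1/C$ uniformly in large $\phi$.

By \eqref{S} and \eqref{demand}, $\beta S_t=\beta t-A_t+O(1)$ and $P_t\asymp e^{\alpha t+\nu S_t}$ for $t\ge1$. Hence $Q_t\asymp e^{-(\phi+\nu/\beta)(A_t-\rho^*t)}$, which means $K_t/K^*\asymp e^{-\nu E_t/\beta}$. By \eqref{trap},
\begin{equation}\label{rough}
\eps_\infty:=\limsup_{t\to\infty}|E_t|\le\frac{C}{\phi-1}.
\end{equation}
We take $\phi$ so large that $\eps_\infty<1$.

\medskip\noindent\textbf{Step 3: the response of one cohort.}
Fix $\eps\in(\eps_\infty,1]$. Since $z<\beta$, the value $x_s:=s-T_s$ of $x$ at birth tends to $-\infty$ as $s\to\infty$. Choose $s_0$ such that, for $s\ge s_0$,
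\[
\sup_{t\ge s}|E_t|\le\eps,\qquad x_s\le0,\qquad |y^*(x_s)-zx_s|+|\log W^*(x_s)|\le\eps .
\]
Fix such a cohort, and use $x=t-T_s$ as its time variable. Put $y:=\log M+E=zx-\Gamma$, so that $y\le zx$ and $y'=z-G(p)$. By \eqref{psmall} and \eqref{bounds}, $p\le\omega(x)$ for $x\le0$. So $\Gamma\le C$ at $x=0$, and
\begin{equation}\label{old}
y\ge(z-\bar g)x-C\qquad\text{for }x\ge0 .
\end{equation}

Under any continuation plan, future mortality lies between the mortalities of the stationary problem started from $y-\eps$ and from $y+\eps$. Hence $\hat u(y-\eps)\le u\le\hat u(y+\eps)$. By \eqref{envelope} and \eqref{phat},
\begin{equation}\label{uclose}
|u-\hat u(y)|+|M-e^y|\le\eps\,\omega(x),\qquad u\ge\max\{k,\kappa e^{y-1}\}.
\end{equation}
Let $\Delta:=p-\hat p(y)$. The stationary solution satisfies $\hat p'\,(z-G(\hat p))=\hat p\hat u-\kappa e^y$, so \eqref{ODE} gives
\[
\Delta'=u\Delta+\hat p(y)\big(u-\hat u(y)\big)+\kappa(e^y-M)+\hat p'(y)\big(G(p)-G(\hat p(y))\big).
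\]
The last term has the sign of $\Delta$, because $\hat p$ and $G$ are nondecreasing. Thus $|\Delta|'\ge u|\Delta|-\eps\omega$ a.e., that is, $(R|\Delta|)'\ge-\eps\omega R$. Moreover, $R|\Delta|\le Rp+R\to0$ at infinity by \eqref{wRup}. Integrating,
\[
|\Delta(x)|\le\eps\int_x^\infty\omega(\xi)\exp\Big(-\int_x^\xi u\Big)d\xi\le\eps\,\omega(x).
\]
The last step uses $u\ge k>\vartheta\beta$ at negative times, and \eqref{old} with \eqref{uclose} at positive times.

Next, $(y-y^*)'=G(\hat p(y^*))-G(\hat p(y)+\Delta)$. By monotonicity again, $|y-y^*|'\le C|\Delta|$ a.e. Hence $|y-y^*|\le\eps(1+\omega)$. Combining this with \eqref{envelope}, \eqref{uclose}, and the bound on $\Delta$, we get
\begin{equation}\label{allclose}
|M-e^{y^*}|+|u-u^*|+|p-p^*|+|h-\eta(p^*)|\le\eps\,\omega(x).
\end{equation}
Integration gives $|\log W-\log W^*|\le\eps(1+\omega)$, and therefore
\begin{equation}\label{Wclose}
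|Wp-W^*p^*|\le\eps\,\omega(x)\max\{W,W^*\}.
\end{equation}
The maximum is at most $1$. For $x\ge0$, it is also at most $C\exp(-e^{(z-\bar g)x}/C)$, by \eqref{old} and its analogue for $y^*$.

\medskip\noindent\textbf{Step 4: contraction.}
Integrate \eqref{Wclose} against $e^{-\nu zx/\beta}$. Since $\vartheta>\nu/\beta$, the result is at most $C\eps$. As $t\to\infty$, the values of $x$ that correspond to $s\in[s_0,t]$ exhaust $\R$. The contribution of the cohorts $s<s_0$ to $K_t$ tends to zero, by \eqref{Wpbound} and \eqref{front}. Consequently,
\[
\limsup_{t\to\infty}\,|K_t/K^*-1|\le C_2\,\eps,
\]
with $C_2$ independent of $\phi$ and $\eps$. Let $\eps\downarrow\eps_\infty$. By \eqref{rough}, $C_2\eps_\infty\le1/2$ for large $\phi$, and then \eqref{trap} gives $\phi\,\eps_\infty\le2C_2\,\eps_\infty$.

If also $\phi>2C_2$, we conclude that $\eps_\infty=0$. Thus $E_t\to0$ and $K_t\to K^*$, and $A'_t\to\rho^*$ by \eqref{QK}. The profiles converge by \eqref{allclose}, in which $\eps$ may now be arbitrarily small.

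\medskip\noindent\textbf{Step 5: the case $\bar h=0$.}
Fix $\phi>\max\{2,\alpha/\beta\}$. Then $z>0=\bar g$, and Step 1 holds with constants that depend on $\phi$. Mortality is now $e^{zx-E_t}$. Put
\[
n_t:=\int_{-t}^0e^{z\xi-E_{t+\xi}}\,d\xi,\qquad d_t(\ell):=\int_0^\ell e^{z\xi-E_{t+\xi}}\,d\xi .
\]
Then $\Lambda^s_{t+\ell}-\Lambda^s_t=e^{zx}d_t(\ell)$ and $\Lambda^s_t=e^{zx}n_t+O(e^{zx_s})$. Also $u^s_s\to k$ as $s\to\infty$, because mortality at birth tends to zero. By the formula for $W_tp_t$ in Section~\ref{pf:exist}, $W^s_tp^s_t$ equals
\[
k\kappa\int_0^\infty e^{-k\ell}\,e^{zx}d_t(\ell)\exp\Big(-e^{zx}\big((1+\kappa)n_t+\kappa d_t(\ell)\big)\Big)d\ell
\]
times a bounded factor that tends to $1$ as $s\to\infty$, uniformly in $t$. Since $E$ is bounded, this expression is at most $Ce^{\vartheta zx}\exp(-e^{zx}/C)$ for $t\ge1$. By dominated convergence, we may drop the factor and integrate over all $x\in\R$, with an error $o(1)$ as $t\to\infty$. The integral in $x$ is a Gamma integral, and we find
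\[
K_t=C_3\int_0^\infty\frac{e^{-k\ell}\,d_t(\ell)}{\big((1+\kappa)n_t+\kappa d_t(\ell)\big)^{1-\nu/\beta}}\,d\ell+o(1)
\]
for a constant $C_3>0$. The same formula with $n=1/z$ and $d(\ell)=(e^{z\ell}-1)/z$ gives $K^*$.

The integrand increases in $d_t(\ell)$ and decreases in $n_t$. Write $\overline E:=\limsup E_t$ and $\underline E:=\liminf E_t$. Bounding $d_t$ and $n_t$ by means of these limits, we obtain from \eqref{trap} that
\[
\phi\,\overline E\le-\underline E+(1-\nu/\beta)\,\overline E,\qquad \phi\,\underline E\ge-\overline E+(1-\nu/\beta)\,\underline E .
\]
Subtracting and using $\phi>2$ gives $\overline E=\underline E$. The two inequalities then force this value to be $0$. So $\eps_\infty=0$, and the estimates of Steps 3 and 4 give the remaining assertions. \qed

\end{document}
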